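# The minimax rate for the density of an estimated index in semi-supervised learning: Sub-Gaussian covariates without sparsity

Claude

*Autonomous unpublished manuscript*

We determine the minimax rate for estimating the density of the index $X'\beta$ at a point from $M$ observations, of which $n$ are labelled on average. Here $\beta$ is the population least squares coefficient and need not be sparse. The $p$ covariates have an unknown, well-conditioned sub-Gaussian law. The index density has a bounded second derivative, and its product with $\mathbb E(X\mid X'\beta)$ is Lipschitz. Labels are missing at random with a known propensity score, and the outcome and inverse propensity satisfy moment bounds. For $\log^2n\le p\le n^2$ and $M\ge\max(n,p)\log^5n$, the rate is, up to constants,

$$\frac{p^{1/4}}{\sqrt n}+M^{-2/5}+\min\left\{\frac{\tau^2}{\log(e+M\tau^5)},\ \left(\frac{p\log(e+M\tau^5/p)}{M}\right)^{2/5}\right\},\qquad \tau=\min\left(1,\sqrt{p/n}\right).$$

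In this range, consistent estimation is possible exactly when $p=o(n^2)$. Additional unlabelled data can leave the rate unchanged over a polynomial range of $M$ and then improve it by a polynomial factor.

**KEYWORDS**
density estimation, minimax lower bound, missing at random, semi-supervised learning, single index model

## 1 | INTRODUCTION

Semi-supervised learning (SSL) combines a few labelled observations with many unlabelled ones. Zhang et al. (2019) and Zhang and Bradic (2022) studied the population mean when labels are missing completely at random. Kallus and Mao (2020) and Zhang et al. (2023) allowed the labelling probability $\pi_M(X)$ to depend on the covariates and to decay with the total sample size $M$. The effective number of labels is then $n=M\pi_M^*$, where $\pi_M^*=\mathbb E\pi_M(X)$.

Su et al. (2024) treated this setting by reducing the covariates to an index $S=X'\beta$ and smoothing with inverse probability weights (IPW). One of their main results, Lemma 3.1 of that paper, bounds the pointwise error of an IPW kernel estimator of the density $f$ of $S$. Even with a known propensity score, their bound is of order at least $n^{-2/5}+b_M$, where $b_M$ is the $\ell_1$ error in estimating $\beta$. For unrestricted $\beta$ and $p\le n$, that error has order $p/\sqrt n$, so the bound tends to zero only if $p=o(\sqrt n)$. We ask how far this density result can be improved.

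Kernel smoothing on an estimated covariate has been analysed by Mammen et al. (2012) and Wu et al. (2026), among others, through the error of the first stage. Other work avoids the need for an accurate first stage. Koltchinskii and Zhilova (2021) obtained the rate $n^{-1/2}+(p/n)^{k/2}$ for known $k$-smooth functionals of a Gaussian mean. Kong and Valiant (2018) estimated the variance of the index from order $\sqrt p$ labels when the covariance is known, and Cai and Guo (2020) studied that variance in sparse SSL.

Kong et al. (2020) extended the $\sqrt p$ phenomenon to the expected maximum of several indices with Gaussian covariates. The closest work for general covariates is Lee et al. (2023). It treats the same expected maximum, assumes that high-order covariate moments are known, and needs a number of labels exponential in the inverse accuracy. We know of no earlier minimax rate for the index density in growing dimension, or of an account of how much unlabelled data this problem needs.

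We obtain matching upper and lower bounds in $(n,M,p)$, including all logarithmic factors. They hold for the least squares index with sub-Gaussian covariates and a known, or sufficiently accurate, propensity score, under the conditions of Section 3. The rate is $p^{1/4}/\sqrt n+h_*^2$, where $h_*$ solves

$$Mh^5=\min\left\{e^{\tau^2/h^2},\ p\log(e+\tau/h)\right\},\qquad \tau=\min\left(1,\sqrt{p/n}\right).\tag{1.1}$$

If $\beta$ were known, the right-hand side would be replaced by $1$. The labels locate $\beta$ only to within $\tau$, and the two entries in (1.1) are the costs of two remedies. One can deconvolve the uncertainty in the index. Alternatively, one can learn the covariate law along all the roughly $(\tau/h)^p$ directions that remain plausible. Our lower bound shows that no method improves on the cheaper remedy. The results concern the density only, and we make no claim about the mean estimator of Su et al. (2024).

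Section 2 constructs the estimator, and Section 3 states the bounds. Section 4 gives examples, and Section 5 concludes. The proofs of the lemmas and theorems are in the supporting information at the end.

## 2 | METHODOLOGY

### 2.1 | Notation

We observe $M$ independent copies of $(D,DY,X)$, where $X\in\mathbb R^p$ has law $P$, $D\in\{0,1\}$ and $\pi_M(X)=\mathbb P(D=1\mid X)$. Put

$$\Sigma=\mathbb E(XX'),\qquad \beta=\Sigma^{-1}\mathbb E(XY),\qquad S=X'\beta.$$

The target is the density $f$ of $S$ at a given point $s$. Write $\eta(u)=\mathbb E(X\mid S=u)f(u)$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $Qg=\int g\,dQ$. We write $\asymp$ for equality up to constant factors. Set

$$n=M\pi_M^*,\qquad \delta=p^{1/4}/\sqrt n,\qquad \ell=\sqrt{\log n}.$$

Let $h_1$ and $h_2$ be the unique positive roots of

$$Mh_1^5=e^{\tau^2/h_1^2},\qquad Mh_2^5=p\log(e+\tau/h_2).$$

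Then $h_*=\min(h_1,h_2)$, and our rate is $R_M=\delta+h_*^2$. With $z=\tau/h$, the two equations read $M\tau^5=z^5e^{z^2}$ and $M\tau^5/p=z^5\log(e+z)$. Separating $z\le1$ from $z>1$ gives

$$h_1^2\asymp M^{-2/5}+\frac{\tau^2}{\log(e+M\tau^5)},\qquad h_2^2\asymp\left\{\frac{p\log(e+M\tau^5/p)}M\right\}^{2/5}.\tag{2.1}$$

Thus $R_M$ has the order displayed in the abstract.

**Remark 2.1.** No outcome model is imposed. The coefficient $\beta$ is the target of the IPW least squares step of Su et al. (2024). It is proportional to the direction of a single index model under the linearity condition of Li and Duan (1989). Our lower bounds hold within correctly specified single index models.

### 2.2 | Estimation via an unbiased kernel and a fitted covariate law

Fix $\kappa\ge1$ and define

$$\mathcal G=\left\{Q:\ \int e^{v'x}\,Q(dx)\le2e^{\kappa\|v\|^2/2}\ \text{ for all }v\in\mathbb R^p\right\}.$$

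Let $K$ be a kernel whose Fourier transform $\varphi$ is real, even, infinitely differentiable and supported in $[-1,1]$, with $\varphi(0)=1$. Put $K_h=K(\cdot/h)/h$ and $\omega(u)=(1+u^2)^{-1}$. For a law $Q$ and $b\in\mathbb R^p$, define

$$T_Q(b)=\int K_h(s-x'b)\,Q(dx),\qquad a_b(x)=\omega\{(s-x'b)/h\}.$$

Let $\hat\pi_M$ be a working propensity score with relative error at most $r_M$, as in Assumption 3 below. The quantities $\kappa$, $n$ and $r_M$ are treated as known. For a large constant $C_0\ge1$, take

$$h^2=C_0(R_M+r_M\ell).\tag{2.2}$$

If $h>1$, we return zero. Otherwise we use three disjoint folds of size $m=\lfloor M/3\rfloor$.

*Step 1: pilot.* Put $U(b)=DX(Y-X'b)/\hat\pi_M(X)$. On the first fold, compute the sample second moment matrix $\hat\Sigma$. Raise its eigenvalues below $1/\kappa$ to $1/\kappa$, and call the inverse $\hat\Theta$. Let $\hat\beta$ be the projection of $\hat\Theta m^{-1}\sum_iU_i(0)$ onto the ball of radius $\kappa$.

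*Step 2: unbiased kernel.* On the second fold, put $W_i=\hat\beta+\hat\Theta U_i(\hat\beta)$. Draw an independent Poisson variable $N$ with mean $\nu=m/2$, and return zero if $N>m$. Otherwise define

$$G(x)=\frac1{2\pi}\int e^{-\mathrm its}\varphi(ht)\prod_{i=1}^N\left(1+\frac{\mathrm it\,x'W_i}{\nu}\right)dt.$$

*Step 3: integration.* Let $P_m$ be the empirical covariate law of the third fold. With $\rho=C_1(\tau+h)$ for a large constant $C_1\ge1$, set

$$\mathcal D(Q)=\sup_{\|b-\hat\beta\|\le\rho}\left\{\frac{|T_Q(b)-T_{P_m}(b)|}{h(Qa_b+h)}+\frac{Qa_b}{P_ma_b+h}\right\}.$$

Choose $\hat Q\in\mathcal G$ with $\mathcal D(\hat Q)\le\inf_{\mathcal G}\mathcal D+1$. Since $\mathcal D$ is weakly continuous, a measurable choice can be made from a countable dense subset of $\mathcal G$. The estimator is

$$\hat f(s)=\begin{cases}P_mG,&h_1\le h_2,\\ \hat QG,&h_1>h_2.\end{cases}\tag{2.3}$$

**Remark 2.2.** The product in Step 2 is the Poisson estimator of an exponential used in Monte Carlo methods (Beskos et al., 2006). It turns $G$ into a deconvolution kernel in the sense of Stefanski and Carroll (1990), without knowledge of the error law. Step 3 is a minimum distance fit in the spirit of Yatracos (1985). Its purpose is to restore sub-Gaussianity, which the empirical law lacks in high dimensions.

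## 3 | THEORETICAL PROPERTIES

We work under four conditions.

**Assumption 1.** $P\in\mathcal G$, $\Sigma\succeq I/\kappa$ and $\mathbb EY^8\le\kappa$.

**Assumption 2.** The density $f$ is twice differentiable, with $\|f\|_\infty\le\kappa$ and $\|f''\|_\infty\le\kappa$. Also, $\|\eta(u)-\eta(v)\|\le\kappa|u-v|$ for all $u,v$.

**Assumption 3.** $D$ and $Y$ are independent given $X$, and $\mathbb E\{\pi_M^*/\pi_M(X)\}^2\le\kappa$. The function $\hat\pi_M$ is fixed, or is fitted on independent data on which we condition. It satisfies $\sup_x|\pi_M(x)/\hat\pi_M(x)-1|\le r_M\le1$.

**Assumption 4.** $\log^2n\le p\le n^2$ and $M\ge\max(n,p)\log^5n$.

Assumption 1 replaces the coordinatewise boundedness in Su et al. (2024). Neither condition implies the other, and Section 4.3 shows that boundedness alone cannot give our rate. Assumption 2 parallels their smoothness condition. It controls $\eta$ in the stronger Euclidean norm, and it does not bound $f$ from below.

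A known propensity score gives $r_M=0$. In a correct logistic model with bounded features, $r_M$ can be taken proportional to the $\ell_1$ error of the fitted coefficients. Assumption 4 permits the labelled fraction to decay as slowly as a power of $\log n$.

The first lemma describes the error due to the labels. In it, we condition on the first fold and extend $W_1,W_2,\ldots$ to an infinite independent sequence with mean $\tilde\beta$. This changes the estimator only on the event $N>m$, whose probability is at most $2/m$.

**Lemma 3.1.** *Suppose that Assumptions 1, 3 and 4 hold, that $h\le1$, and that $C_0$ and $n$ are large enough in terms of $\kappa$. Let $Q\in\mathcal G$ satisfy $Qa_{\tilde\beta}\le Lh$. Then $\mathbb E(QG)=T_Q(\tilde\beta)$, and*

$$\operatorname{Var}(QG)\le C\left\{\frac{\|\nabla T_Q(\tilde\beta)\|^2}{n}+\frac{p}{n^2h^4}\right\},\qquad \mathbb E\{Q(G^2)\}\le\frac Ch\exp\left(\frac{C_0\,p}{nh^2}\right),$$

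*where $C$ depends only on $\kappa$, $L$ and the kernel.*

The second moment bound is exponentially large when $h\ll\sqrt{p/n}$. The variance bound shows that integration against a sub-Gaussian law removes this growth. The next lemma shows that a suitable law can be fitted.

**Lemma 3.2.** *Suppose that Assumptions 1 and 4 hold, that $h_2\le h\le1$, and that $n$ is large. With probability at least $1-6e^{-p/2}$, we have $\mathcal D(P)\le C$, where $C$ depends only on $\kappa$, $C_1$ and the kernel.*

The lemma needs no smoothness of the law of $X'b$. This matters because Assumption 2 concerns only the direction $\beta$.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$. There are constants $C_0,C_1,C,n_0$, depending only on $\kappa$, $\alpha$ and the kernel, such that under Assumptions 1–4, for $n\ge n_0$ and every $s$,*

$$\mathbb P\left\{|\hat f(s)-f(s)|>C\left(R_M+r_M\sqrt{\log n}\right)\right\}\le\alpha.$$

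The lower bound holds even when the labelling probability is constant and known.

**Theorem 3.2.** *There are absolute constants $\kappa_0,c,n_0>0$ with the following property. Suppose that Assumption 4 holds, $n\ge n_0$, $\kappa\ge\kappa_0$ and $\pi_M=\hat\pi_M\equiv\pi_M^*$. For every estimator $\check f$, some law satisfying Assumptions 1–3 has*

$$\mathbb P\{|\check f-f(1)|\ge cR_M\}\ge1/3.$$

*More precisely:*

*(a) The bound with $\delta$ in place of $R_M$ holds for a known $P$ with $\|X\|_\infty\le2$ and a linear regression function.*

*(b) The bound with $h_*^2$ in place of $R_M$ holds for $\Sigma=I$, $\|\beta\|=1$, bounded $Y$ and a single index model whose link has two bounded derivatives.*

Rescaling $Y$ transfers the lower bound to any fixed nonzero point, with different constants. Thus $R_M$ is the minimax rate whenever $r_M\sqrt{\log n}=O(R_M)$. Assumption 4 implies $h_*\to0$, so $R_M\to0$ exactly when $p=o(n^2)$.

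The quantity $\delta$ is the detection radius for dense regression signals (Ingster et al., 2010). Part (a) uses a design in which a perturbation of that size changes the density by the same order. Part (b) uses a hidden non-Gaussian direction, as in Diakonikolas et al. (2017). Here the labels partly reveal the direction, and both entries of (1.1) arise from the remaining posterior uncertainty.

## 4 | EXAMPLES

Throughout this section, the propensity score is known.

### 4.1 | Four regimes

Each term of the rate is decisive in some range. Table 1 follows from (2.1).

**TABLE 1** The minimax rate for $M=n^{11/10}$ and $p=n^a$.

| Exponent $a$ | Order of $R_M$ |
|---|---|
| $0<a\le6/25$ | $M^{-2/5}$ |
| $6/25<a\le2/3$ | $p^{1/4}/\sqrt n$ |
| $2/3<a\le14/15$ | $p/(n\log n)$ |
| $14/15<a<11/10$ | $(p\log n/M)^{2/5}$ |

### 4.2 | The value of unlabelled data

Let $p=n^a$ with $a$ fixed. Formula (2.1) has three consequences.

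1. If $2/5\le a\le2/3$, every $M$ allowed by Assumption 4 gives the rate $\delta$. Knowing $P$ would not improve it.
2. If $2/3<a<2$, the rate $\delta$ is attained exactly when $M$ is of order at least $p^{3/8}n^{5/4}\log n$. The sample size needed therefore jumps from nearly $n$ to more than $n^{3/2}$ as $a$ crosses $2/3$.
3. If $2/3<a<1$, the rate remains $p/(n\log n)$ throughout $n\log^5n\le M\le n^{5/2}p^{-3/2}$.

For $p=n^{4/5}$, for instance, the rate stays at $n^{-1/5}/\log n$ up to $M=n^{1.3}$. It reaches its floor $n^{-3/10}$ at $M\asymp n^{1.55}\log n$.

### 4.3 | Boundedness cannot replace sub-Gaussianity

Let $U$ have an infinitely differentiable symmetric density $f_0$, supported in $[-2,2]$, with $f_0\ge1/5$ on $[1/2,3/2]$. Let $H_J$ be an independent, uniformly chosen row of a Hadamard matrix of order $d=p-1$. Put $X=(U,H_J)$, and let $Y-U$ be a random sign with conditional mean $\mu_J\in[-1,1]$. Label completely at random.

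The regression is linear, the covariates are bounded, and Assumptions 1–3 hold apart from $P\in\mathcal G$. Moreover, $f(1)=d^{-1}\sum_jf_0(1-\mu_j)$.

Suppose that $p\ge n^{1+\epsilon}$, and fix an integer $k>1/\epsilon$. The function $f_0$ is not a polynomial on $[0,2]$. By the Hahn–Banach theorem, two laws on $[-1,1]$ therefore share their first $k$ moments but give different means to $f_0(1-\mu)$. Draw the $\mu_j$ independently from one of these laws or the other.

Except with probability $d(n/d)^{k+1}\to0$, no row is labelled more than $k$ times. On that event, the two mixture likelihoods agree. Since $f(1)$ has different limits under the two laws, no estimator is uniformly consistent. This is the moment matching obstruction of Tian et al. (2017).

## 5 | CONCLUSION

Under Assumptions 1–4 with a known propensity score, the density bound of Su et al. (2024) can be replaced by $R_M$, and no estimator has a better worst-case order. Without sparsity, this extends the range of consistency from $p=o(\sqrt n)$ to $p=o(n^2)$.

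Our analysis has three limits. We do not give an efficient algorithm for $\hat Q$, although the first branch of (2.3) is explicit. We do not claim that the term $r_M\sqrt{\log n}$ is optimal. Finally, sparse coefficients and the range $M<\max(n,p)\log^5n$ may have different rates.

## SUPPORTING INFORMATION

Throughout, $n$ is large, and $Z$ denotes an independent standard normal variable or vector. Constants $C$ may change from line to line, and $C_\kappa$ depends only on $\kappa$.

In Sections S1–S4 we assume $h\le1$, since Theorem 3.1 is otherwise immediate from $f\le\kappa$. Because $h^2\ge\delta$, we have $h\ge n^{-1/4}$ and $h^{-1/\log n}\le e$. Put $J=\lceil\sqrt p\rceil\ge\log n$.

### S1 | Auxiliary bounds

Two integrations by parts in the Fourier formula for $K^{(k)}$ give $|K^{(k)}|\le C(k+1)^2\omega$. Hence

$$|K_h^{(k)}(s-x'b)|\le C2^kh^{-k-1}a_b(x),\qquad k\ge0.\tag{S1}$$

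We also use the elementary inequality

$$\omega(u+v)\le2(1+v^2)\omega(u).\tag{S2}$$

For $Q\in\mathcal G$, the identity $e^{\mu\|x\|^2}=\mathbb Ee^{\sqrt{2\mu}Z'x}$ yields

$$Qe^{\mu\|x\|^2}\le2(1-2\kappa\mu)^{-p/2}\le2e^{2\kappa\mu p},\qquad 0\le\mu\le1/(4\kappa).\tag{S3}$$

**Lemma S1.** *Let $Q\in\mathcal G$ and $Qa_\beta\le Lh$. If $\|b-\beta\|\le Lh/\ell$, then $Qa_b\le Ch$ and $\|\nabla^2T_Q(b)\|\le C\ell^2/h^2$, where $C$ depends on $L$, $\kappa$ and the kernel.*

*Proof.* Suppose that $0\le a\le1$, $Qa\le Ch$ and $\|v\|=1$. Hölder's inequality with $r=\log n$, and sub-Gaussian moment bounds, give

$$Q\{a(v'x)^2\}\le(Qa)^{1-1/r}(Q|v'x|^{2r})^{1/r}\le Ch\ell^2.$$

Apply this to $a_\beta$ and use (S2) to obtain $Qa_b\le Ch$. Then apply it to $a_b$ and use (S1) with $k=2$. ∎

**Lemma S2.** *Let $X,\tilde X$ be independent with law $Q\in\mathcal G$. If $0\le a\le1$ and $B$ is symmetric with $\|B\|\le1/(2\kappa J)$, then*

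$$\mathbb E\{a(X)a(\tilde X)e^{|X'B\tilde X|}\}\le C(Qa)^{2-2/J}.$$

*Proof.* By considering $B$ and $-B$, we may drop the absolute value. We apply Hölder's inequality twice, as in the Kővári–Sós–Turán counting argument. Let $X_i,\tilde X_j$, for $i,j\le J$, be independent with law $Q$, and put $r=J/(J-1)$. Then

$$\begin{aligned}
\left[\mathbb E\{a(X)a(\tilde X)e^{X'B\tilde X}\}\right]^J
&\le\|a\|_{L^r(Q)}^J\,\mathbb E\Big[\prod_ja(\tilde X_j)\;\mathbb E_X\prod_je^{X'B\tilde X_j}\Big]\\
&\le\|a\|_{L^r(Q)}^{2J}\Big(\mathbb E\prod_{i,j}e^{X_i'B\tilde X_j}\Big)^{1/J}.
\end{aligned}$$

With $V=\sum_iX_i$ and $\tilde V=\sum_j\tilde X_j$, the last expectation is

$$\mathbb Ee^{V'B\tilde V}\le2^J\,\mathbb Ee^{\kappa J\|B\tilde V\|^2/2}=2^J\,\mathbb Ee^{\sqrt{\kappa J}Z'B\tilde V}\le4^J\,\mathbb Ee^{\kappa^2J^2\|BZ\|^2/2}\le4^J(4/3)^{p/2}.$$

Its $J^2$-th root is bounded, and $\|a\|_{L^r(Q)}\le(Qa)^{1-1/J}$. ∎

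**Lemma S3.** *Let $A=\mathbb E(W_1W_1')/\nu$, conditionally on the first fold. Then $\|A\|\le C_\kappa/n$. With probability at least $1-\alpha/4$,*

$$\|\hat\beta-\beta\|\le C(\tau+r_M),\qquad\|\tilde\beta-\beta\|\le Ch^2/\ell.$$

*Proof.* Assumption 1 gives $\|\beta\|\le\kappa$. For $\|b\|\le\kappa$ and $\|v\|=1$, Assumption 3 and Hölder's inequality give

$$\|\mathbb EU(b)-\Sigma(\beta-b)\|\le C_\kappa r_M,\qquad \mathbb E\{v'U(b)\}^2\le4\,\mathbb E\frac{(v'X)^2(Y-X'b)^2}{\pi_M(X)}\le\frac{C_\kappa}{\pi_M^*}.$$

Since $\|\hat\Theta\|\le\kappa$ and $\|\hat\beta\|\le\kappa$, the bound on $A$ follows.

For $m\ge p$ independent sub-Gaussian vectors, $\|\hat\Sigma-\Sigma\|\le C\sqrt{p/m}$ with probability at least $1-2e^{-p}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). By Weyl's inequality, raising the eigenvalues at most doubles this error. Thus $\|I-\hat\Theta\Sigma\|\le C\sqrt{p/M}$.

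The average of the $U_i(0)$ has total variance at most $Cp/n$. Markov's inequality and the projection in Step 1 now give the bound on $\hat\beta$. Moreover,

$$\|\tilde\beta-\beta\|\le\|(I-\hat\Theta\Sigma)(\hat\beta-\beta)\|+Cr_M\le C\left(\tau\sqrt{p/M}+r_M\right).$$

It remains to show that $\Delta:=\ell\tau\sqrt{p/M}\le CR_M$. Assumption 4 gives $\max(n,p)/M\le\ell^{-10}$, so $\Delta\le(p/M)^{2/5}\le h_2^2$. If $M\ge n^2$, then also $\Delta\le(p/M)^{1/4}\le\delta$. If $M<n^2$, then $\sqrt{p/M}\le\tau\ell^{-5}$ and (2.1) give $\Delta\le\tau^2\ell^{-4}\le Ch_1^2$. In both cases $\Delta\le CR_M$. ∎

### S2 | Proof of Lemma 3.1

The Poisson identity $\mathbb E\prod_{i\le N}g(W_i)=\exp[\nu\{\mathbb Eg(W_1)-1\}]$ gives

$$\mathbb E\prod_{i\le N}\left(1+\frac{\mathrm itx'W_i}\nu\right)\left(1+\frac{\mathrm i\tilde t\tilde x'W_i}\nu\right)=\exp\left(\mathrm itx'\tilde\beta+\mathrm i\tilde t\tilde x'\tilde\beta-t\tilde t\,x'A\tilde x\right).$$

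Taking $\tilde t=0$ shows that $\mathbb EG(x)=K_h(s-x'\tilde\beta)$. Expanding $\exp(-t\tilde t\,x'A\tilde x)$ on the compact range of integration shows that

$$\mathbb E\{G(x)G(\tilde x)\}=\sum_{k\ge0}\frac{(x'A\tilde x)^k}{k!}K_h^{(k)}(s-x'\tilde\beta)K_h^{(k)}(s-\tilde x'\tilde\beta).\tag{S4}$$

Write $a=a_{\tilde\beta}$ and $\lambda=4C_\kappa/(nh^2)$, with the constant from Lemma S3. Put $\vartheta=2\kappa J\lambda$. This is at most a constant, depending only on $\kappa$, times $\delta^2/h^2\le1/C_0$. Hence $\vartheta\le1/2$ for large $C_0$.

By (S1) and (S4), $\mathbb EG(x)^2\le Ch^{-2}a(x)e^{\lambda\|x\|^2}$. Hölder's inequality and (S3) give

$$\mathbb E\{Q(G^2)\}\le Ch^{-2}(Qa)^{1-1/J}\left(Qe^{J\lambda\|x\|^2}\right)^{1/J}\le Ch^{-1}e^{2\kappa\lambda p}.$$

This proves the second moment bound when $C_0\ge8\kappa C_\kappa$. It also justifies integrating the preceding identities against $Q$ and $Q\otimes Q$.

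After integration, the term $k=0$ in (S4) is the squared mean. The term $k=1$ is $\nabla T_Q(\tilde\beta)'A\nabla T_Q(\tilde\beta)$. Put $B=4A/(\vartheta h^2)$, so that $\|B\|\le1/(2\kappa J)$. By (S1) and Lemma S2, the remaining terms sum in absolute value to at most

$$Ch^{-2}\vartheta^2\,\mathbb E\{a(X)a(\tilde X)e^{|X'B\tilde X|}\}\le C\vartheta^2\le\frac{Cp}{n^2h^4}.\qquad∎$$

### S3 | Proof of Lemma 3.2

We use Gaussian smoothing of the parameter and a PAC-Bayesian inequality, a method found in Audibert and Catoni (2011) and Oliveira (2016). Because $\varphi$ has compact support, the smoothing can be undone exactly.

Condition on the first fold, and let $\mathcal X=\{x:\|x\|^2\le6\kappa p\}$. By (S3), $P(\mathcal X^c)\le2e^{-p}$. With probability at least $1-2e^{-p/2}$, we have $P_m(\mathcal X^c)\le e^{-p/2}$. Both masses are then at most $h^3$, because $p\ge\log^2n$.

Let $\Pi_b=N(b,h^2I/p)$ and $\Pi=N(\hat\beta,\rho^2I/p)$. For $\|b-\hat\beta\|\le\rho$,

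$$\mathrm{KL}(\Pi_b\,\|\,\Pi)+p\le p\log(\rho/h)+3p/2\le Cp\log(e+\tau/h)\le Cmh^5.$$

The last inequality uses $h\ge h_2$.

Consider functions $g_v$ and a number $\lambda>0$ with $|\lambda g_v|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ implies

$$\mathbb E\exp\left[m\{\pm\lambda(P_m-P)g_v-\lambda^2Pg_v^2\}\right]\le1.$$

Integrate over $\Pi$ and apply Markov's inequality. Then use $\int H\,d\Pi_b\le\mathrm{KL}(\Pi_b\|\Pi)+\log\int e^H\,d\Pi$. With probability at least $1-2e^{-p}$, simultaneously for all $\|b-\hat\beta\|\le\rho$,

$$\left|(P_m-P)\int g_v\,\Pi_b(dv)\right|\le\lambda P\int g_v^2\,\Pi_b(dv)+\frac{Ch^5}\lambda.\tag{S5}$$

Under $v\sim\Pi_b$, the variable $(s-x'v)/h$ is normal with mean $(s-x'b)/h$ and variance $\sigma_x^2=\|x\|^2/p$. On $\mathcal X$ this variance is bounded. Applying (S2) in both directions gives $\int a_v(x)\,\Pi_b(dv)\asymp a_b(x)$ on $\mathcal X$.

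First take $g_v=a_v1_{\mathcal X}$ and $\lambda=1/2$. Since $g_v^2\le g_v$, (S5) yields $Pa_b\le C(P_ma_b+h)$.

Next, let $K^{[x]}$ have Fourier transform $\varphi(t)e^{\sigma_x^2t^2/2}$. Its convolution with $N(0,\sigma_x^2)$ is $K$. Two integrations by parts give $|K^{[x]}|\le L\omega$ for a constant $L$, uniformly over $x\in\mathcal X$. Take

$$g_v(x)=K^{[x]}\{(s-x'v)/h\}1_{\mathcal X}(x),\qquad\lambda=h^2/L.$$

Then $\int g_v\,d\Pi_b=K\{(s-x'b)/h\}1_{\mathcal X}$ and $\int g_v^2\,d\Pi_b\le Ca_b$. Applying (S5) and adding the contribution of $\mathcal X^c$ gives

$$h|T_{P_m}(b)-T_P(b)|\le Ch^2Pa_b+Ch^3.$$

Both terms of $\mathcal D(P)$ are therefore bounded. ∎

### S4 | Proof of Theorem 3.1

Work on the event of Lemma S3. Let $\mathcal N$ be the ball of radius $Ch^2/\ell$ about $\beta$, with $C$ large enough that it contains the ball of radius $h^2/\ell$ about $\tilde\beta$. Choose $C_1$ so that $\mathcal N\subset\{b:\|b-\hat\beta\|\le\rho\}$.

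*A sufficient condition.* Suppose that $Q\in\mathcal G$ does not depend on the second fold or on $N$, and that

$$Qa_\beta\le Ch,\qquad\sup_{b\in\mathcal N}|T_Q(b)-f(s)|\le Ch^2.\tag{S6}$$

Lemma S1 applies throughout $\mathcal N$. For a unit vector $v$ and $t=h^2/\ell$, Taylor's formula gives

$$t|v'\nabla T_Q(\tilde\beta)|\le|T_Q(\tilde\beta+tv)-T_Q(\tilde\beta)|+Ct^2\ell^2/h^2\le Ch^2.$$

Hence $\|\nabla T_Q(\tilde\beta)\|\le C\ell$. Since $\ell^2/n\le\delta^2$ and $\delta\le h^2$, Lemma 3.1 yields

$$\mathbb E\{QG-f(s)\}^2\le C\left(h^4+\ell^2/n+\delta^4/h^4\right)\le Ch^4.\tag{S7}$$

*The true law satisfies (S6).* Assumption 2 gives $Pa_\beta\le Ch$ and $|T_P(\beta)-f(s)|\le Ch^2$. The gradient $\nabla T_P(\beta)$ is minus the convolution of $K_h$ with the derivative of $\eta$, evaluated at $s$. Its norm is therefore bounded. By Lemma S1, for $b\in\mathcal N$,

$$|T_P(b)-T_P(\beta)|\le C\|b-\beta\|+C\ell^2\|b-\beta\|^2/h^2\le Ch^2.$$

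*The case $h_1\le h_2$.* We first check that $p\le n$. Otherwise $\tau=1$, and $y=M/p\ge\log^5n$ satisfies $\log M\le Cy^{1/5}$. Then (2.1) gives $h_1^2\ge cy^{-1/5}$ and $h_2^2\le C(y^{-1}\log y)^{2/5}$. This contradicts $h_1\le h_2$ for large $n$.

Thus $p/n=\tau^2$. The third fold is independent of $G$, and $h^2\ge C_0h_1^2$. Lemma 3.1 gives

$$\mathbb E(P_mG-PG)^2\le\frac{\mathbb E\{P(G^2)\}}m\le\frac{Ce^{\tau^2/h_1^2}}{Mh_1}=Ch_1^4.$$

Combine this with (S7) for $Q=P$.

*The case $h_1>h_2$.* By Lemma 3.2 and Markov's inequality, with probability at least $1-\alpha/4$ we have

$$\mathcal D(P)+\mathcal D(\hat Q)\le C,\qquad P_ma_\beta\le Ch.$$

It follows that $\hat Qa_\beta\le Ch$. Lemma S1 then gives $Pa_b+\hat Qa_b\le Ch$ on $\mathcal N$. By the definition of $\mathcal D$, both $T_P$ and $T_{\hat Q}$ lie within $Ch^2$ of $T_{P_m}$ on $\mathcal N$. Thus $\hat Q$ satisfies (S6), and (S7) applies conditionally on the first and third folds.

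In either case, Markov's inequality, (2.2) and $\mathbb P(N>m)\le2/m$ complete the proof. ∎

### S5 | Proof of Theorem 3.2

In each part, we construct two mixtures of admissible laws, each with a single value of $f(1)$. We show that their total variation distance is at most $1/4$, using $\mathrm{TV}\le\sqrt{\chi^2}/2$. Le Cam's argument then shows that every estimator errs by at least half the difference between the two values, with probability at least $3/8$ under some admissible law. Together, the two parts give the bound with $R_M$.

Let $d=p-1$, and let $\epsilon$ be a small absolute constant.

**Part (a).** Put $\gamma=\epsilon\delta$, and let $U\sim f_0$ be as in Section 4.3. Choose an infinitely differentiable function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1/10$ and $\chi''(0)\ne0$. Set

$$w(t)=f_0(t)/2+\chi\{(t-1)/\sqrt\gamma\}.$$

Then $f_0/2\le w\le f_0$, and $\|w^{(k)}\|_\infty\le C\gamma^{-k/2}$ for $k\le4$.

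Given $U$, let $B$ be Bernoulli with mean $w(U)/f_0(U)$. Let $\xi$ be independent and uniform on $\{\pm1\}^d$, and put $X=(U,B\xi)$. This fixed design satisfies the covariate conditions of Assumption 1.

Under the null, $Y=U+Z$, so the index density is $f_0$. Under the alternative, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and set

$$V=u'\xi,\qquad Y=U+\gamma BV+\sqrt{1-\gamma^2B}\,Z.$$

Then $\beta=(1,\gamma u)$, and the index density is

$$f_1(t)=f_0(t)+\mathbb E\{w(t-\gamma V)-w(t)\}.$$

It does not depend on $u$.

*Admissibility and separation.* The variable $V$ is symmetric, with $\mathbb EV^2=1$ and $\mathbb EV^4\le3$. Taylor's formula gives

$$\|f_1^{(k)}-f_0^{(k)}\|_\infty\le\gamma^2\|w^{(k+2)}\|_\infty\le C\quad(k\le2),\qquad f_1(1)-f_0(1)=\gamma\chi''(0)/2+O(\gamma^2).$$

The separation is thus of order $\delta$.

With $w_1(t)=tw(t)$, the first coordinate of $\eta$ is $tf_0(t)+\mathbb E\{w_1(t-\gamma V)-w_1(t)\}$. Its derivative is bounded by $C+\gamma^2\|w_1^{(3)}\|_\infty\le C$. The other coordinates form the vector $\mathbb E[\xi\{w(t-\gamma V)-w(t)\}]$. The component of its derivative along a unit vector $v$ is at most $\gamma\|w''\|_\infty\mathbb E|(v'\xi)V|\le C$. Assumptions 1–3 therefore hold under both hypotheses.

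*Indistinguishability.* Let $L_u$ be the likelihood ratio of one labelled observation. For two vectors $u,\tilde u$, put $q=u'\tilde u$ and $V_\pm=(u\pm\tilde u)'\xi/2$. These sums involve disjoint coordinates, so they are independent, with variances $(1\pm q)/2$. Integrating over the Gaussian response gives

$$\mathbb E_0(L_uL_{\tilde u}\mid B=1)=\frac1{\sqrt{1-\gamma^4}}\;\mathbb Ee^{\gamma^2V_+^2/(1+\gamma^2)}\;\mathbb Ee^{-\gamma^2V_-^2/(1-\gamma^2)}.$$

For small $\lambda>0$, sub-Gaussianity gives $\mathbb Ee^{\lambda V_+^2}\le\{1-\lambda(1+q)\}^{-1/2}$. Since $0\le\cos y\le e^{-y^2/2}$ for $|y|\le1$, we also have

$$\mathbb Ee^{-\lambda V_-^2}=\mathbb E\left\{\cos\left(\sqrt{2\lambda/d}\,Z\right)\right\}^{d(1-q)/2}\le\{1+\lambda(1-q)\}^{-1/2}+2e^{-d/(4\lambda)}.$$

Here $\lambda\le2\gamma^2$, so $d/(4\lambda)\ge n$. Substitution yields

$$\mathbb E_0(L_uL_{\tilde u}\mid B=1)\le(1-\gamma^2q)^{-1}+Ce^{-n}\le1+2\gamma^2|q|+Ce^{-n}.$$

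The likelihood ratio equals one when $B=0$ or $D=0$. For the full sample, therefore,

$$1+\chi^2\le\mathbb E\exp\left(2\epsilon^2\sqrt p\,|q|+Cne^{-n}\right).$$

For independent $u$ and $\tilde u$, the variable $\sqrt d\,q$ is a normalised sum of independent signs. Hence $\chi^2\le1/4$ for small $\epsilon$ and large $n$.

**Part (b).** In this part, put $h=\epsilon h_*$. Assumption 4 gives $h\le\epsilon$. Choose a real even function $\Psi$ with $\Psi(0)=1$, whose Fourier transform $\hat\Psi$ is infinitely differentiable and supported in $\{1\le|t|\le2\}$. Define

$$\psi(t)=h^2\left[\Psi\{(t-1)/h\}-\Psi\{(t+1)/h\}\right].$$

This function is odd and has two uniformly bounded derivatives. For small $\epsilon$, it satisfies $|\psi|\le1$ and $\psi(1)\ge h^2/2$.

Under both hypotheses $j=0,1$, draw $u$ uniformly from the unit ball of $\mathbb R^d$ and put

$$\theta=\left(\sqrt{1-\tau^2\|u\|^2/4},\ \tau u/2\right).$$

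Let $\phi_p$ be the standard normal density on $\mathbb R^p$. Let $Y=4\sqrt e\,\bar Y$, where $\bar Y\in\{\pm1\}$. Each observation independently takes one of two equally likely types.

- Type A: $X\sim\phi_p$ and $\mathbb E(\bar Y\mid X)=\sin(X'\theta)/2$.
- Type B: $X$ has density $\phi_p(x)\{1+j\psi(x'\theta)\}$, and $\bar Y$ is an independent fair sign.

*Admissibility and separation.* The density of $X$ is at most $2\phi_p$, so $P\in\mathcal G$. Since $\psi$ is odd, $\Sigma=I$. Since $\mathbb E(Z\sin Z)=e^{-1/2}$, we have $\beta=\theta$. Furthermore,

$$f(t)=\phi_1(t)\{1+j\psi(t)/2\},\qquad\eta(t)=\theta\,tf(t),\qquad\mathbb E(Y\mid X)=\frac{\sqrt e\,\sin S}{1+j\psi(S)/2}.$$

All the required conditions follow. The two values of $f(1)$ differ by a quantity of order $h_*^2$.

*What the labels reveal.* We disclose the types to the statistician, and condition on them and on the labelling indicators. Their law is the same under both hypotheses. With probability tending to one, there are at most $n$ labelled observations of type A, and we work on this event.

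Call these observations $\mathcal A$. Given $u$, their law does not depend on $j$. Let $\tilde u$ be an independent draw from the posterior of $u$ given $\mathcal A$. Let $\tilde\theta$ be the corresponding direction, and put $\zeta=\|u-\tilde u\|$. We claim that

$$\mathbb P(\zeta\le t)\le(et)^{d/2},\qquad t>0.\tag{S8}$$

To see this, compare with the law under which $\mathcal A$ is generated from the first coordinate vector $e_1$, while $\tilde u$ is drawn from $\mathcal A$ by the same rule. For one observation, the $\chi^2$ divergence is at most $\|\theta-e_1\|^2/3\le\tau^2/6$. The full likelihood ratio therefore has second moment at most $e^{n\tau^2/6}\le e^d$. Under the comparison law, $u$ is independent of $\tilde u$, so $\{\zeta\le t\}$ has probability at most $t^d$. The Cauchy–Schwarz inequality proves (S8).

*Correlation between two directions.* Let $q=\theta'\tilde\theta$. By construction, $q\ge1/2$ and $1-q\ge\tau^2\zeta^2/8$. Put

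$$\Gamma=\int\psi(x'\theta)\psi(x'\tilde\theta)\phi_p(x)\,dx.$$

Fourier inversion gives

$$|\Gamma|\le Ch^6\iint|\hat\Psi(ht)\hat\Psi(h\tilde t)|\,e^{-\{q(t+\tilde t)^2+(1-q)(t^2+\tilde t^2)\}/2}\,dt\,d\tilde t.$$

On the support of the integrand, $|t|$ and $|\tilde t|$ lie in $[1/h,2/h]$. The integral of $e^{-(t+\tilde t)^2/4}$ over this set is at most $C/h$. Therefore

$$|\Gamma|\le Ch^5e^{-(1-q)/h^2}\le Ch^5e^{-\tau^2\zeta^2/(8h^2)}.\tag{S9}$$

*Indistinguishability.* Unlabelled observations of type A carry no information. The likelihood ratio of the two mixtures is the average of $\prod_{i\text{ of type B}}\{1+\psi(X_i'\theta)\}$ over the posterior given $\mathcal A$. Under $j=0$, these $X_i$ are standard normal and independent of $\mathcal A$. If there are $N_B\le M$ of them, then

$$1+\chi^2=\mathbb E(1+\Gamma)^{N_B}\le\mathbb Ee^{M|\Gamma|}.$$

Put $z=\tau/h_*$ and $t_0=e^{-6}$, and take $8\epsilon^2\le t_0^2$. By (1.1) and (S9),

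$$M|\Gamma|\le C\epsilon^5\min\{e^{z^2},\,p\log(e+z)\}\,e^{-z^2\zeta^2/t_0^2}.$$

If $\zeta>t_0$, the first entry of the minimum gives $M|\Gamma|\le C\epsilon^5$.

If $\zeta\le t_0$, use the second entry together with $\log(e+z)\le\log(1/\zeta)+\log(e+z\zeta)$. Since $\log(e+y)e^{-y^2}$ is bounded for $y\ge0$, we obtain for small $\epsilon$

$$M|\Gamma|\le C\epsilon^5p\log(1/\zeta)\le(d/4)\log(1/\zeta).$$

Integration by parts and (S8) give

$$\mathbb E\left[\zeta^{-d/4}1\{\zeta\le t_0\}\right]\le2e^{d/2}t_0^{d/4}=2e^{-d}.$$

Consequently, $1+\chi^2\le e^{C\epsilon^5}+2e^{-d}$. For small $\epsilon$ and large $n$, the total variation distance, including the discarded event, is at most $1/4$. ∎
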